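# Between Expected Payoff and Maxmin: Adaptive Learning with Faint Indirect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In the learning model of Heller and Sarin (2001), an agent discounts past experience by a factor $\rho$ and counts the payoff of an unchosen action as a fraction $\gamma$ of an observation. She can learn the maxmin action ($\rho<1$, $\gamma=0$) or the expected payoff maximizer ($\rho=1$, $\gamma>0$). We ask what lies between. We let $\rho\to1$ and $\gamma\to0$ in a finite decision problem with distinct means, distinct minima and suitably bounded initial conditions. The relevant parameter is $\kappa=\lim(1-\rho)\log\log(1/\gamma)$.

Each action is assigned an interval running from an explicit risk-adjusted value, indexed by $\kappa$, to its mean. If indirect payoffs are not deflated, an action's long-run frequency vanishes unless its interval belongs to the highest group of overlapping intervals and does not extend below the maxmin payoff. If payoffs are undistorted, independent across actions and nonconstant, then for all but finitely many $\kappa$ every action passing this test keeps a frequency bounded away from zero. A little indirect information can then be worse than none.

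# 1 Introduction

A diner who has a bad meal at a restaurant may stay away for years. Her friends keep eating there, but their reports count for little against her own experience. Her memory fades, however, while the reports keep coming, and in the end she gives the place another try. By then she has almost no experience of it left, so her next meal largely decides whether she stays.

Heller and Sarin (2001) model such an agent. She keeps a score for each action and chooses the action with the highest score. A score is a weighted average of past payoffs, in which experience is discounted by a factor $\rho$ and the payoff of an unchosen action has weight $\gamma$. Heller and Sarin analyze two edges of the parameter square. If $\gamma=0$ and $\rho<1$, an agent with realistic initial scores ends up with the maxmin action, however close $\rho$ is to one. If $\rho=1$, $\gamma>0$ and indirect information is undistorted, she maximizes expected payoff. The two edges meet at $(\rho,\gamma)=(1,0)$, where choice depends on history.

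This paper asks what the agent chooses near that corner. How much indirect information does it take to undo maxmin behavior, and what does she do when she has neither enough of it nor too little?

We assume that indirect payoffs are not deflated. The transition then takes place at

$$\gamma=\exp\left(-e^{\kappa/(1-\rho)}\right).$$

Small $\kappa$ yields the expected payoff maximizer and large $\kappa$ yields the maxmin action, with explicit thresholds. For a patient agent, indirect information must therefore be doubly exponentially faint to leave the maxmin prediction intact.

Between the thresholds one might expect the agent to maximize some risk-adjusted value. She behaves in this way when she compares one risky action with one safe action, but not in general. For undistorted, independent and nonconstant payoffs, and all but finitely many $\kappa$, we determine exactly which actions she keeps using. There may be several. She may keep using an action that is first-order stochastically dominated, although she would abandon it with either more indirect information or none. Adding an action that she almost never chooses may bring another action into use.

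The maxmin result originates in the payoff assessment model of Sarin and Vahid (1999). The mechanism behind it, that an underrated action is not sampled again, is the hot stove effect of Denrell and March (2001). Denrell (2007) shows that information about foregone payoffs increases risk taking in a model of adaptive sampling. Haupt and Narayanan (2022) prove that an undiscounted greedy learner with vanishing experimentation prefers a safe action to certain risky actions with the same mean. Foregone payoffs also receive reduced weight in Camerer and Ho (1999), but their basic model has a single experience counter. Separate counters are essential here, since they make an action vulnerable when it is tried again. To our knowledge, neither the scale of the transition nor the intermediate choice rule has been identified before.

Two ingredients of the analysis are standard. The score of an action in continual use is essentially an autoregressive process, whose passage times are governed by a sum of cumulant functions (Novikov and Kordzakhia (2008)). Selecting outcomes by comparing exponentially long waiting times is the method of Freidlin and Wentzell (1984), used in learning theory by Young (1993). The additional difficulty here is that the waiting times are interrupted by trials in which a single payoff can overwrite a score.

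Section 2 sets out the model. Section 3 compares the time for which an action is retained with the time for which it is avoided. Section 4 characterizes long-run choice, and Section 5 concludes. Proofs are in the appendix.

# 2 The Model

There are $I\ge2$ actions. States $\omega_0,\omega_1,\dots$ are drawn independently from a fixed distribution on a finite set, each state having probability at least $\mu_*>0$. Action $i$ pays $\pi^i_t=\pi^i(\omega_t)$, with mean $\bar\pi^i$ and minimum $\pi^i_{\min}$. Means are distinct and ordered, $\bar\pi^1>\dots>\bar\pi^I$. Minima are also distinct. The largest minimum is the *maxmin payoff* $m$, and it belongs to the *maxmin action* $i^*$.

Action $i$ has a score $S^i_t$ and an experience counter $N^i_t$. The agent chooses the action $a_t$ with the highest score, breaking ties by a fixed order. She then updates according to

$$N^i_{t+1}=\rho N^i_t+w^i_t,\qquad N^i_{t+1}S^i_{t+1}=\rho N^i_tS^i_t+w^i_t\tilde\pi^i_t,$$

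where

$$(w^i_t,\tilde\pi^i_t)=\begin{cases}(1,\ \pi^i_t)&\text{if } a_t=i,\\ (\gamma,\ D(\pi^i_t))&\text{otherwise.}\end{cases}$$

The function $D$ describes how she distorts indirect information. We assume throughout that $D(x)\ge x$. This covers undistorted information and the "greener grass" agent of Heller and Sarin.

Write $\varepsilon=1-\rho$. Initial conditions are assumed to be *admissible*:

$$\gamma/\varepsilon\le N^i_0\le1/\varepsilon,\qquad \pi^i_{\min}\le S^i_0\le\max_\omega D(\pi^i(\omega)).$$

Updating preserves these inequalities. In particular, the highest score is never below $m$. Let $B$ be the length of an interval containing all payoffs and distorted payoffs.

Let $\underline\alpha^i$ and $\overline\alpha^i$ be the lower and upper limits, as $t\to\infty$, of the frequency with which $i$ is chosen. We study them along a sequence of parameters with

$$\rho\to1,\qquad\gamma\to0,\qquad \varepsilon\log\log(1/\gamma)\to\kappa\in[0,\infty].$$

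All asymptotic notation refers to this sequence and is uniform over admissible initial conditions.

# 3 Retaining and Avoiding an Action

For a random variable $V=V(\omega)$, let

$$CE_\theta(V)=-\frac1\theta\log Ee^{-\theta V}$$

be its certainty equivalent under constant absolute risk aversion $\theta$. Define

$$\Phi(V)=\int_0^\infty\max\{CE_\theta(V),0\}\,d\theta .$$

Thus $\Phi(V-x)$ is the area between the certainty equivalent curve of $V$ and the level $x$.

If $V$ is nonconstant, $CE_\theta(V)$ falls strictly from $EV$ to $\min V$, and its excess over $\min V$ is of order $1/\theta$ for large $\theta$. Hence $\Phi(V-x)$ is infinite for $x\le\min V$, falls continuously and strictly from $\infty$ to $0$ on $(\min V,EV]$, and is zero thereafter.

Two time scales matter:

$$n=\lceil\varepsilon^{-3/2}\rceil,\qquad T=\left\lceil\frac{\log\gamma}{\log\rho}\right\rceil .$$

After $n$ periods the past is negligible, since $\rho^n$ is smaller than every power of $\varepsilon$. After $T$ periods a direct observation has decayed to the weight of a new indirect one. Note that $\varepsilon\log T\to\kappa$. Let

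$$Z_t(V)=\frac{\sum_{s=1}^n\rho^{s-1}V(\omega_{t-s})}{\sum_{s=1}^n\rho^{s-1}}.$$

**Lemma 1** *We have $\limsup\varepsilon\log P(Z_t(V)\le0)\le-\Phi(V)$. If $\min V<0$, the limit exists and equals $-\Phi(V)$.*

**Lemma 2** *(i) If $i$ was chosen in each of the $n$ periods before $t$, then $S^i_t=Z_t(\pi^i)+O(\rho^n)$.*

*(ii) If $i$ was not chosen in the $T+n$ periods before $t$, then $S^i_t=Z_t(D(\pi^i))+O(\rho^n)$.*

*(iii) After $i$ is chosen, its score moves by $O(\rho^n/\varepsilon)$ during an absence of at most $T-n$ periods.*

In case (iii) we say that the action is *frozen*. An abandoned action thus keeps its score for about $T$ periods. An action in use takes about $e^{\Phi(\pi^i-x)/\varepsilon}$ periods to fall to the level $x$. Equating the two exponents leads to the following value.

Define $u^i=u^i(\kappa)$ as the solution in $(\pi^i_{\min},\bar\pi^i]$ of

$$\Phi(\pi^i-u^i)=\kappa .$$

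If $\kappa=\infty$ or $\pi^i$ is constant, put $u^i=\pi^i_{\min}$. Roughly, $u^i$ is the lowest score that action $i$ reaches in $T$ periods of continual use. For nonconstant payoffs it falls strictly from the mean to the minimum as $\kappa$ goes from $0$ to $\infty$. It commutes with positive affine transformations of payoffs, because $\Phi$ is scale invariant. For $0<\kappa<\infty$,

$$u^i=\sup_{v>0}\frac1v\Big(\int_0^vCE_\theta(\pi^i)\,d\theta-\kappa\Big).$$

This resembles the entropic value at risk of Ahmadi-Javid (2012), with an average of certainty equivalents in place of a single one.

Call $t$ a *switch* if $a_t\ne a_{t-1}$. The next result shows that switches are rare on the scale $T$.

**Lemma 3** *If $\kappa>0$, the expected number of switches in $T$ consecutive periods is $O(1/\varepsilon)$.*

The reason is that every switch lowers the sum of the unchosen scores, and this sum can recover only a bounded amount in $T$ periods.

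# 4 Long-Run Choice

Assign to action $i$ the interval $[u^i,\bar\pi^i]$. Let $r$ be the first index such that

$$\bar\pi^{r+1}<\min_{k\le r}u^k,$$

with $r=I$ if there is none. The intervals of actions $1,\dots,r$ form the highest connected component of the union of all the intervals. Define

$$\mathcal C(\kappa)=\{i\le r:\ u^i\ge m\}.$$

This set is nonempty. It contains $i^*$ if $i^*\le r$, and it contains action $1$ otherwise. Also $\mathcal C(0)=\{1\}$ and $\mathcal C(\infty)=\{i^*\}$.

**Proposition 4** *For every $\kappa\in[0,\infty]$ and every $i\notin\mathcal C(\kappa)$, almost surely $\overline\alpha^i\le o(1)$, where the bound is deterministic.*

This holds for any dependence among payoffs and any $D$ with $D(x)\ge x$. An action can fail in two ways. If $u^i<m$, then each time it comes into use its score falls below that of the maxmin action in far fewer than $T$ periods. If $i>r$, the highest score almost never comes down to its mean, so its trials end quickly.

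Call $\kappa\in(0,\infty)$ *regular* if no $u^i$ equals $m$ or one of the means. With nonconstant payoffs, all but finitely many values are regular.

**Proposition 5** *Suppose that $D(x)=x$, that $\pi^1,\dots,\pi^I$ are independent and nonconstant, and that $\kappa$ is regular. There is $c>0$ such that, far enough along the sequence, almost surely $\underline\alpha^i\ge c$ for every $i\in\mathcal C(\kappa)$.*

When $u^k<\bar\pi^l$, action $k$ falls below the mean of $l$ within $T$ periods, and $l$ has a fair chance of replacing it. The counter of $k$ then decays. When $k$ is next tried, one bad payoff can send its score to $\pi^k_{\min}$ and keep it out for about $T$ periods. The probability of this does not vanish, so no member of $\mathcal C$ can exclude the others.

The two propositions locate the transition. Let

$$\underline\kappa=\Phi(\pi^1-\bar\pi^2)>0,\qquad\overline\kappa=\max_{i\ne i^*}\Phi(\pi^i-m)<\infty .$$

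**Corollary 6** *If $\kappa<\underline\kappa$, the long-run frequency of the expected payoff maximizer tends to one. If $\kappa>\overline\kappa$, that of the maxmin action does. Under the assumptions of Proposition 5, if $i^*\neq1$ then $\underline\kappa<\overline\kappa$, and at every regular $\kappa$ between them at least two actions have frequencies bounded away from zero.*

Consider a risky action and a safe action that pays $s\in(\pi^1_{\min},\bar\pi^1)$. The two thresholds coincide. The agent takes the risk if $s<u^1$ and declines it if $s>u^1$. So $u^1$ is the certainty equivalent that her long-run behavior reveals.

With several risky actions, her behavior cannot be described as maximizing these values. In the following examples information is undistorted, and action $i$ pays $\bar\pi^i\pm\sigma^i$ with equal probabilities, independently across actions. Then $u^i=\bar\pi^i-\lambda\sigma^i$, where $\lambda$ rises continuously from $0$ to $1$ with $\kappa$.

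*Example 1.* Action 1 pays $5$ or $-3$, and action 2 pays $4$ or $-4$. Action 1 first-order dominates action 2 and is best by both the expected payoff and the maxmin criterion. Here $u^1=1-4\lambda$, $u^2=-4\lambda$ and $m=-3$. So $\mathcal C=\{1\}$ if $\lambda<1/4$ or $\lambda>3/4$, while $\mathcal C=\{1,2\}$ if $1/4<\lambda<3/4$. The long-run payoff is not monotone in the weight on correct indirect information. In the middle range it is lower than with no such information.

*Example 2.* Let $\lambda=1/2$ and consider the following actions, for which $m=2$.

| Action | Payoffs | $[u^i,\bar\pi^i]$ |
|---|---|---|
| 1 | $20$ or $0$ | $[5,10]$ |
| 2 | $39$ or $-21$ | $[-6,9]$ |
| 3 | $4$ or $2$ | $[2.5,3]$ |

If only actions 1 and 3 are available, the frequency of action 1 tends to one. When action 2 is added, $\mathcal C=\{1,3\}$. Action 2 is almost never chosen, but it occasionally displaces action 1 and then collapses, which hands play to action 3.

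Independence cannot simply be dropped from Proposition 5. In Example 1, let $\pi^2=\pi^1-1$ in every state, and start from $N^1_0=1/\varepsilon$, $N^2_0=\gamma/\varepsilon$ and $S^1_0=S^2_0+1$. The difference between the scores never changes, and action 2 is never chosen.

# 5 Summary and Conclusions

When indirect payoffs are not deflated, the passage from expected payoff maximization to maxmin choice occurs on the scale $(1-\rho)\log\log(1/\gamma)$. For undistorted, independent and nonconstant payoffs, the actions used at a regular point of this scale are given by a simple rule. Take the highest group of overlapping intervals, and discard those that reach below the maxmin payoff.

These results concern a limit in which the relevant waiting times are very long, and they do not give the shares of the surviving actions. With correlated payoffs, Proposition 4 may leave too many candidates. Deflation is not covered, since it can prevent a good action from being tried again at all.

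# 6 Appendix

**Proof.** Lemma 1.

We use the Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6). If $\varepsilon\log Ee^{vZ/\varepsilon}$ converges for every real $v$ to a finite differentiable function, then $Z$ satisfies the large deviation principle at speed $1/\varepsilon$. The rate function is the Legendre transform of the limit.

By independence and convergence of Riemann sums with mesh points $\rho^s$,

$$\varepsilon\log Ee^{-vZ_t(V)/\varepsilon}\to\int_0^1\log Ee^{-vxV}\,\frac{dx}{x}=-\int_0^vCE_\theta(V)\,d\theta .$$

The rate function is therefore $\sup_v\int_0^v(CE_\theta(V)-x)\,d\theta$. It is nonnegative and equals $\Phi(V-x)$ for $x\le EV$. Its infimum on $(-\infty,0]$ is $\Phi(V)$. If $\min V<0$, continuity gives the same infimum on $(-\infty,0)$. ■

Lemma 1 has the following consequence, which we call (W). Fix $\beta>0$ and an interval of $e^{\beta/\varepsilon}$ periods beginning $n$ periods after a stopping time.

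- If $\Phi(V)>\beta$, then $Z(V)>0$ throughout the interval with probability tending to one, by a union bound.
- If $\Phi(V)<\beta$ and $\min V<0$, then $Z(V)\le0$ somewhere in the interval with probability $1-o(\varepsilon)$, because values $n$ periods apart are independent.

**Proof.** Lemma 2.

Recall that $\rho^T\le\gamma<\rho^{T-1}$. In (i), the last $n$ observations have total weight $(1-\rho^n)/\varepsilon$, and the rest have at most $\rho^n/\varepsilon$. In (ii), the corresponding weights are $\gamma(1-\rho^n)/\varepsilon$ and at most $2\gamma\rho^n/\varepsilon$. In (iii), the old score has weight at least $\rho^{T-n}\ge\gamma\rho^{1-n}$, and the new observations have at most $\gamma/\varepsilon$. ■

We also use two facts about a single update. A chosen score moves at least a fraction $\varepsilon$ of the way to the payoff. An unchosen score moves by at most $B\gamma/N^i_{t+1}\le B\varepsilon$.

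**Proof.** Lemma 3.

It suffices to consider a window of $\lfloor T/2\rfloor$ periods. Put $Q_t=\sum_{i\ne a_t}S^i_t$ and $\Delta_t=S^{a_t}_t-S^{a_{t-1}}_t\ge0$. Then

$$\Delta_{t+1}=Q_t-Q_{t+1}+\sum_{i\ne a_t}(S^i_{t+1}-S^i_t).$$

Sum over the window. The increments of action $i$ before its first play in the window telescope to at most $B$. After that play $N^i\ge\rho^{T/2}$, so each increment while it is unchosen is $O(\sqrt\gamma)$. Since $\kappa>0$, we have $T\sqrt\gamma\to0$. Hence $\sum_t\Delta_t=O(1)$ on every path.

Let $3b=\min_{i\ne i^*}(m-\pi^i_{\min})>0$. Suppose that $t$ is a switch to $i\ne i^*$ and that $\Delta_t<b\varepsilon$. With probability at least $\mu_*$, action $i$ receives its worst payoff. Its score was at least $m$, so it falls by at least $3b\varepsilon$. The score of $a_{t-1}$ moves by $O(\gamma)=o(\varepsilon)$. Thus $\Delta_{t+1}\ge b\varepsilon$.

Every switch to an action other than $i^*$ therefore contributes at least $\mu_*b\varepsilon$ to the conditional expectation of $\Delta_t+\Delta_{t+1}$. The expected number of these switches is $O(1/\varepsilon)$, and at least one of any two consecutive switches is of this kind. ■

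In the remaining proofs, $f^i$ denotes the expected frequency of $i$ in a block of $H=\lceil Te^{\eta/\varepsilon}\rceil$ periods, for a small constant $\eta>0$. We bound $f^i$ uniformly over admissible initial conditions. The strong law for bounded martingale differences, applied to successive blocks, then gives the same bounds almost surely for $\underline\alpha^i$ and $\overline\alpha^i$.

**Proof.** Proposition 4.

First let $u^i<m$ and $\kappa>0$. Choose $x\in(u^i,m)$, so that $\Phi(\pi^i-x)<\kappa$. By Lemma 2(i), an uninterrupted spell of $i$ cannot continue past a stretch of $n$ periods at whose end $Z(\pi^i)\le x$. By Lemma 1, the conditional expected length of each spell is at most

$$ne^{(\Phi(\pi^i-x)+o(1))/\varepsilon}=o(\varepsilon T).$$

Lemma 3 gives $f^i\to0$. This settles the case $\kappa=\infty$. When $\kappa=0$, every action outside $\mathcal C$ has $i>r$. So it remains to treat $i>r$ with $\kappa<\infty$.

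Choose $z$ and $d>0$ such that

$$\bar\pi^{r+1}+d\le z,\qquad z+2d<\min_{k\le r}u^k.$$

Let $M_t$ be the highest score and put $G^i_t=N^i_t(S^i_t-z)$. Then $|G^i_t|\le B/\varepsilon$ and

$$G^i_{t+1}=\rho G^i_t+w^i_t(\tilde\pi^i_t-z).\tag{1}$$

*Step 1. The expected wait for $3n$ consecutive periods with $M>z$ is $Te^{o(1/\varepsilon)}$.*

Let $\tau$ be the first time that $G^1\ge0$. Before $\tau$, equation (1) gives $E[G^1_{t+1}-G^1_t\mid\text{past}]\ge dw^1_t$. By optional stopping, action 1 is chosen at most $2B/(d\varepsilon)$ times before $\tau$ in expectation. By Lemmas 1 and 2(ii), each of its absences before $\tau$ has conditional expected length at most $2(T+n)$. Hence $E\tau=O((T+n)/\varepsilon)$.

Suppose now that $G^1_s\ge wd$, where $w\in\{\gamma,1\}$, and put $\xi=d\rho^{3n}/(wB^2)$. By Hoeffding's lemma, $\exp(-\xi\rho^{s-t}G^1_t)$ is a supermartingale for the next $3n$ periods, if stopped when a weight $w^1_t$ first exceeds $w$. The maximal inequality shows that $G^1$ stays positive during this time with probability at least $1-\exp(-d^2\rho^{3n}/B^2)$.

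Require the best payoff for action 1 in period $\tau$, and again when it is first chosen from $\tau$ on. Apply the last estimate with $w=\gamma$ up to that choice, and with $w=1$ after it. With probability at least a constant times $\rho^{6n}=e^{-o(1/\varepsilon)}$, we have $S^1>z$ for $3n$ periods. Repeating the attempt proves the claim.

*Step 2. With probability tending to one, $M$ then stays above $z$ until the block ends.*

Define

$$\nu^i_{s,t}=\varepsilon\sum_{v=s}^{t-1}\rho^{t-1-v}1_{\{a_v=i\}},\qquad \zeta^i_{s,t}=\varepsilon\sum_{v=s}^{t-1}\rho^{t-1-v}1_{\{a_v=i\}}(\pi^i_v-\bar\pi^i).$$

Then $\sum_i\nu^i_{s,t}=1-\rho^{t-s}$, and (1) gives

$$\varepsilon G^i_t=\rho^{t-s}\varepsilon G^i_s+(\bar\pi^i-z)\nu^i_{s,t}+\zeta^i_{s,t}+O(\gamma).\tag{2}$$

Call $s$ *$\delta$-quiet* if $|\zeta^i_{s,t}|\le\delta$ for all $i$ and all $t\in[s,s+2n]$. By Azuma's inequality, this fails with conditional probability $O(ne^{-\delta^2/(2B^2\varepsilon)})$.

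Suppose that $s$ is $\delta$-quiet, $t\le s+2n$, and $M>z$ on $[s,t)$. An action $i>r$ has $G^i>0$ at its last play in $[s,t)$, if there is one. Applying (2) at that time and discounting to $t$ gives

$$d\,\nu^i_{s,t}\le\rho^{t-s}\varepsilon|G^i_s|+\delta+o(1)\qquad(i>r).\tag{3}$$

Take $\delta=d/(2I)$. Choose $\eta<\delta^2/(2B^2)$ so small that $\kappa+\eta<\Phi(\pi^k-z-2d)$ for all $k\le r$. With probability tending to one, the following hold throughout the block:

(a) every switch is $\delta$-quiet;

(b) $Z_t(\pi^k)>z+2d$ for all $k\le r$ and $t\ge n$;

(c) for $i>r$, the ordinary average of $\pi^i$ over any $n$ consecutive periods is below $z-d/2$.

For (a), the expected number of switches is at most $e^{(\eta+o(1))/\varepsilon}$. This follows from Lemma 3 if $\kappa>0$, and from the size of $H$ if $\kappa=0$. Statement (b) follows from (W). For (c), each window fails with probability exponentially small in $n$, whereas $\log H=O(1/\varepsilon)=o(n)$.

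By (c), no action $i>r$ is chosen for $n$ consecutive periods with a score above $z$. Otherwise, summing (1) over those periods would give $\sum(\pi^i_v-z)\ge-2B/\varepsilon=-o(n)$.

Suppose that $M>z$ on $[t-3n,t)$ and $M_t\le z$. Let $s\in[t-2n,t]$ be $\delta$-quiet or equal to $t$. Apply (2) to each $k\le r$, using $G^k_t\le0$, and add the inequalities (3). This gives

$$d(1-\rho^{t-s})\le\rho^{t-s}\varepsilon\Big(\sum_{i>r}|G^i_s|-\sum_{k\le r}G^k_s\Big)+\frac d2+o(1).\tag{4}$$

If there is a switch $s\in[t-2n,t-n]$, then $\rho^{t-s}\to0$ and (4) is false. Otherwise a single action $k$ is chosen throughout that interval, and $k\le r$. Let $s$ be the first switch after $t-n$, or $t$ if none comes earlier. By (b) and Lemma 2(i), $\varepsilon G^k_s\ge d-o(1)$. Every other action has $\varepsilon N^i_s\le\rho^n+\gamma$, so $\varepsilon G^i_s=o(1)$. Again (4) is false. This proves the claim.

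*Step 3.* By Markov's inequality and Steps 1 and 2, with probability tending to one $M>z$ on all of the block except an initial fraction $o(1)$. For every fixed $\delta>0$, each deterministic time is $\delta$-quiet with probability tending to one. So (3) gives $E\nu^i_{t-n,t}\to0$ for $i>r$, uniformly in $t$ outside an initial fraction $o(1)$ of the block. The average of $E\nu^i_{t-n,t}$ over the block is $f^i+o(1)$. Hence $f^i\to0$. ■

Proposition 5 rests on the following lemma.

**Lemma 7** *Under the assumptions of Proposition 5, let $k,l\in\mathcal C$ be distinct. Suppose that either*

*(a) $u^k<\bar\pi^l$, or*

*(b) $u^j<\bar\pi^l<u^k<\bar\pi^j$ for some action $j$.*

*There are $\delta,c>0$ with the following property far enough along the sequence. If $k$ was chosen in the $n$ periods before time $0$ and $S^k_0\ge\bar\pi^k-\delta/2$, then with probability at least $c$, action $l$ is chosen in at least $T/2$ of the next $10T$ periods.*

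**Proof.** Lemma 7.

Suppose that we overwrite the state in at most $F$ periods, using only the past to decide when and how. The probability of any finite history rises by a factor of at most $\mu_*^{-F}$. It therefore suffices to find such a rule, with $F$ constant, that succeeds with probability at least $1/2$. By independence, we may prescribe the payoffs of all actions separately.

*The choice of $\delta$.* The *route* is $k\to l$ in case (a) and $k\to j\to l$ in case (b). A *pair* $(q,p)$ consists of two actions on the route, with $q$ before $p$. For a pair, let $h$ be the higher of the two means, and let $\pi^-$ be the payoff of the action with the lower mean.

By regularity $u^k,u^l>m$, so every action on the route has mean above $m$. Choose $\delta$ so small that:

- $u^k,u^l>m+6\delta$, and in case (b) $u^k-\delta>\bar\pi^l$;
- $u^q<\bar\pi^p-4\delta$ for each step $q\to p$ of the route;
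- for every pair,

$$\Phi(\pi^q-\pi^p+\delta)<\min\{\Phi(\pi^q-m-2\delta),\ \Phi(h-\pi^--3\delta)\}.\tag{5}$$

By continuity, it is enough to check (5) at $\delta=0$. If $\bar\pi^p>\bar\pi^q$, the left side is zero and the right side is positive. Otherwise the left side is positive, and it is finite because $\pi^q_{\min}\le m<\bar\pi^p$. In that case, independence gives

$$CE_\theta(\pi^q-\pi^p)=CE_\theta(\pi^q)+CE_\theta(-\pi^p).$$

This is strictly less than both $CE_\theta(\pi^q-m)$ and $CE_\theta(\bar\pi^q-\pi^p)$, which proves (5).

*The rule.* At any time one action is designated the *leader*, initially $k$. Action $l$ is *protected* from time $2T$ until it becomes leader. In case (b), action $j$ is protected from time $4T$ until it becomes leader. No other action is protected.

Whenever a non-leader is chosen outside an episode, it *opens an episode*. The leader's score $y$ at that moment is the *level* of the episode. An action's protected status at the opening applies throughout the episode.

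States are overwritten only during episodes. In these periods every unchosen action gets its worst payoff. With $K=\lceil4B/\delta\rceil$ and a constant $K'$ fixed below, the chosen action is treated as follows.

1. Until the leader is on top again, an unprotected action gets its worst payoff. A protected action gets its best payoff in its first $K$ plays of the episode, and its worst payoff in later plays.
2. The leader gets its worst payoff once.
3. Stage 1 resumes until the leader is on top again.
4. The leader gets its best payoff $K'$ times. It stays on top during this stage, since its score does not fall and no other score rises.

There is one exception. If a protected action $p$ is chosen and $y\le\bar\pi^p-2\delta$, then $p$ *takes over*. It becomes the leader at once, and the episode ends with stage 4 for $p$.

A leader is *settled* once $n$ periods have passed since time $0$, or since the end of its takeover episode. We shall verify the following claims up to time $10T$.

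(A) The leader's score exceeds $m+\delta$.

(B) At its first play in an episode, a non-leader has been unchosen for at least $n$ periods.

(C) A protected action is chosen only when the leader $q$ is settled. Unless it takes over, $y\le\bar\pi^q-2\delta+o(1)$.

(D) Stages 1–3 of an episode last at most $\ell$ periods, and there are at most $J$ episodes.

The constants $\ell$ and $J$ will depend only on $\delta$ and the decision problem, and not on $K'$. Put $F=(J+1)(\ell+K')$, and stop overwriting if this budget is exhausted.

*A good event.* Let $Z^i_t=Z_t(\pi^i)$. In this paragraph, all payoffs are the original draws, before overwriting. For a pair $(q,p)$, a *crossing* is a period with $Z^p\ge Z^q+\delta$. A *mishap* is a period with $Z^q\le m+2\delta$ or $\min\{Z^p,Z^q\}\ge h-3\delta$. Consider the following events.

(E1) $Z^i_t>u^i-\delta$ for $i\in\{k,l\}$ and $n\le t\le10T$.

(E2) For each step $q\to p$ of the route, every interval of $\varepsilon T$ periods in $[n,10T]$ contains a crossing and a period with $Z^q\le\bar\pi^p-4\delta$.

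(E3) Let $\tau$ be $2T-n$, $4T-n$, the end of a takeover episode, or $s+1+T-2n$ for an overwritten period $s$. For every pair there is a crossing at some $t^*\ge\tau+5n$, with no mishap in $[\tau+n,t^*]$.

(E4) If a takeover occurs at $\tau$, then $\varepsilon\sum_{s=\tau}^{t-1}\rho^{t-1-s}(\pi^l_s-\bar\pi^l)\le\delta/2$ for $\tau\le t\le\tau+2n$.

(E5) If $\tau$ is $0$ or the end of one of the first $J$ episodes, and $q$ is the leader at $\tau$, then

$$\rho^{t-\tau}g+\sum_{s=\tau}^{t-1}\rho^{t-1-s}(\pi^q_s-\bar\pi^q+\delta)>2B\ell(J+1)\qquad(\tau\le t\le\tau+n).$$

Events (E1) and (E2) have probability tending to one by (W). For (E2) we use

$$\Phi(\pi^q-\pi^p+\delta)\le\Phi(\pi^q-\bar\pi^p+4\delta)<\kappa$$

and cover $[n,10T]$ by $O(1/\varepsilon)$ intervals. Event (E3) involves boundedly many stopping times. It has probability tending to one by (W), with $\beta$ between the two sides of (5). So does (E4), by Azuma's inequality.

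For (E5), apply Hoeffding's inequality at each $t$, with $g$ large. If $t-\tau\le1/\varepsilon$, the failure probability is at most $e^{-c_1(g+t-\tau)}$ for a constant $c_1>0$. For later $t$ it is at most $e^{-c_1/\varepsilon}$. Fix $g$ so large that (E5) has probability at least $3/4$ for small $\varepsilon$. Then fix $K'=\lceil2(g+B\ell+1)/\delta\rceil$. The five events hold together with probability at least $1/2$, and from now on we assume them.

*Verification.* We argue by induction on time, assuming that (A)–(D) have held so far. Overwriting $F$ states changes a discounted average by $O(\varepsilon)$. Hence a settled leader has score $Z^q+o(1)$, and that score moves by $O(\varepsilon)$ per period. Likewise, an action unchosen for $T+n$ periods has score $Z^i+o(1)$.

We first record a *holding property*. Suppose that $N^q(S^q-x)\ge g$ at one of the times in (E5), where $m\le x\le\bar\pi^q-\delta$. Then $S^q>x$ for the next $n$ periods, as long as $q$ remains leader. To see this, use (1) with $x$ in place of $z$. Stage 4 only improves the leader's payoffs, and each period of stages 1–3 costs at most $2B$. The claim then follows from (E5).

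The hypothesis of the holding property is met in three situations:

- at time $0$, with $x=\bar\pi^k-\delta$;
- after a takeover by $q$, with $x=\bar\pi^q-\delta$, by (B) and the choice of $K'$;
- after any other episode in which a protected action was chosen, with $x=y$, by (C) and the choice of $K'$.

*Claim (D).* By (B), a non-leader has experience $o(\varepsilon)$ at its first play in an episode. An unprotected action therefore drops at once to $\pi^i_{\min}+o(1)\le m+o(1)$. By (A) and Lemma 2(iii), it is not chosen again for $T-n$ periods.

A protected action receives $K$ best payoffs and then worst payoffs. A bounded number of the latter would take it below $m+\delta$. This gives the bound $\ell$. It also shows that the score with which a protected action leaves an episode lies within $C\varepsilon$ of a fixed finite set, namely the ordinary averages of $K$ best payoffs and boundedly many worst payoffs. The constant $C$ depends only on $\ell$ and $B$.

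Consider an episode without a takeover. The leader's score does not rise in stages 1–3, and stage 2 lowers it by at least $\delta\varepsilon$. At the end of stage 3 it is on top. So a protected action that was chosen leaves with a score no higher than when it was first chosen. If it opened the episode, its score is lower by at least $\delta\varepsilon$. While it is frozen, its score moves by only $o(\varepsilon)$.

The finitely many intervals of length $2C\varepsilon$ accommodate only boundedly many such decreases. A protected action can thus open only boundedly many episodes before there is a takeover or it is absent for $T-n$ periods. There are at most two takeovers, and each action has boundedly many such absences before $10T$. This gives the bound $J$.

We need two further facts about episodes.

First, a protected action $p$ that does not take over leaves with a score of at least $\bar\pi^p-3\delta$. Indeed $y>\bar\pi^p-2\delta$, its score before its last play was at least $y-o(1)$, and that play lowered it by at most $\delta/2$.

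Second, when $p$ takes over, every score is at most $y+o(1)\le\bar\pi^p-2\delta+o(1)$. This is because the settled leader was on top just before the episode, and $p$ is on top now without having been chosen since. Note also that in case (b), $l$ cannot take over from $k$, by (E1).

*Claim (B).* At time $0$ the claim holds by hypothesis, and actions last chosen as unprotected non-leaders were dealt with above. A protected action that leaves an episode without a takeover is frozen below $y-\delta\varepsilon/2$. By the holding property, it is not chosen for $n$ periods while the leader is unchanged.

After a takeover by $p$, the new leader stays above $\bar\pi^p-\delta$ until it is settled, while the former leader is frozen below that level. In case (b), when $j$ takes over, $l$ has score at most $\bar\pi^j-2\delta+o(1)$, and its mean is lower than $\bar\pi^j-2\delta$. Since $N^l\ge\gamma/\varepsilon$, event (E4) keeps its score below $\bar\pi^j-\delta$ until $j$ is settled. This proves (B) and the first sentence of (C).

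*No mishaps.* Call a period *exposed* for $p$ if $p$ is protected, the leader $q$ is settled, and $p$ has not been chosen in the preceding $T-n$ periods. Every maximal stretch of exposed periods begins at $\tau+n$ for one of the times $\tau$ in (E3).

The stretch cannot last until the corresponding $t^*$. If it did, $p$ would have been absent for more than $T+2n$ periods. Then $S^p\ge S^q+\delta-o(1)$ would hold at $t^*$ and in the preceding $\ell+1$ periods. But the leader is chosen at least once in any $\ell+1$ periods. Hence no exposed period is a mishap for $(q,p)$.

*Claim (C).* Let the protected action $p$ make its first play of an episode at time $t$. Let $b$ be its score after its previous play, or at the start of the current leader's tenure, whichever is later. If the leader is $k$ and $p$ has not been chosen since time $0$, put $b=m$ instead. In every case $b\le\bar\pi^q-2\delta+o(1)$. This follows from the treatment of unprotected actions, from (C) for an earlier episode, or from the second fact above.

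We have $y\le S^p_t+o(1)$. If $p$ is frozen, then $S^p_t=b+o(1)$ and the claim follows.

Otherwise $t$ is exposed. Up to $o(1)$, the score $S^p_t$ is a convex combination of $b$ and $Z^p_t$. Also $y=Z^q_t+o(1)$. Since $t$ is not a mishap,

$$y\le\max\{b,\ h-3\delta\}+o(1).$$

If $\bar\pi^p<\bar\pi^q$, this is the required bound. If $\bar\pi^p>\bar\pi^q$, it gives $y\le\bar\pi^p-2\delta$, and $p$ takes over.

*Claim (A).* Unsettled leaders are covered by the holding property. Settled leaders $k$ and $l$ are covered by (E1).

Let $j$ be the settled leader, and consider a period in which it is chosen. If the period is exposed for $l$, then $Z^j>m+2\delta$. Otherwise $l$ is frozen after an episode in which it was protected, since $j$ takes over only after time $4T$. In that case

$$S^j\ge S^l\ge\bar\pi^l-3\delta-o(1)>m+2\delta.$$

The leader is chosen at least once in any $\ell+1$ periods, and its score moves by $O(\varepsilon)$ per period. So (A) holds at all times, and the induction is complete.

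*Progress along the route.* Let $q\to p$ be the current step, with $q$ settled and $p$ protected. By Lemma 2(ii) and the crossing in (E2), $p$ is chosen within $T+n+\varepsilon T+O(1)$ periods. If it does not take over, it is then frozen between its plays at a score of at least $\bar\pi^p-3\delta-o(1)$.

By (E2), within a further $\varepsilon T+O(1)$ periods we have $Z^q\le\bar\pi^p-4\delta$. If $q$ were still leader, it would then be below $p$ for more than $\ell$ consecutive periods, which is impossible. So $p$ has taken over.

Each step thus takes fewer than $2T$ periods, and $l$ is leader before time $9T$. It is then chosen in all but $F$ of the periods in $[9T,10T)$. ■

**Proof.** Proposition 5.

Let $k,l$ be as in Lemma 7. By Lemmas 1, 2(i) and 3, the expected frequency of times satisfying the hypothesis of that lemma is at least $f^k-o(1)$. Sum its conclusion over these times. Each play of $l$ is counted at most $10T$ times, and $T/H\to0$. Therefore

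$$f^l\ge c'f^k-o(1)\tag{6}$$

for a constant $c'>0$.

Draw an arrow $i\to j$ between distinct actions when $u^i<\bar\pi^j$. Every other action has an arrow to action 1. By regularity and the definition of $r$, each $j\in\{2,\dots,r\}$ receives an arrow from a smaller index, and no arrow leaves $\{1,\dots,r\}$.

Any distinct $k,l\in\mathcal C$ are therefore joined by a shortest path $k=k_0\to\dots\to k_v=l$ inside $\{1,\dots,r\}$. For $s\le v-2$, minimality and regularity give $u^{k_s}>\bar\pi^l>m$, so $k_s\in\mathcal C$. If $v=1$, case (a) of Lemma 7 applies. Otherwise case (a) applies to the first $v-2$ arrows and case (b) to the last two.

Iterating (6) gives $f^l\ge c''f^k-o(1)$ for all $k,l\in\mathcal C$, with $c''>0$. The proof of Proposition 4 shows that $\sum_{k\in\mathcal C}f^k\to1$. Hence every $f^l$ with $l\in\mathcal C$ is bounded away from zero. ■

**Proof.** Corollary 6.

If $\kappa<\underline\kappa$, then $u^1>\bar\pi^2$ and $\mathcal C=\{1\}$. If $\kappa>\overline\kappa$, then $u^i<m$ for every $i\ne i^*$, and $\mathcal C=\{i^*\}$. Proposition 4 gives the first two statements.

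For the last statement, $\bar\pi^2\ge\bar\pi^{i^*}>m>\pi^1_{\min}$ implies $\underline\kappa<\Phi(\pi^1-m)\le\overline\kappa$. Let $\kappa$ be regular and lie between the thresholds. Then $r\ge2$.

If $u^1,u^2>m$, both actions belong to $\mathcal C$. Otherwise one of these values is below $m$, so every action with mean at least $m$ has index at most $r$. This includes $i^*$. Because $\kappa<\overline\kappa$, it also includes another action $i$ with $u^i>m$. In either case $\mathcal C$ has at least two members, and Proposition 5 applies. ■
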